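# The Price of Submodularity in Sketch-Based Influence Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The influence of a source set is submodular, but the estimates of it that scalable algorithms read from least-label sketches are not. We ask how large a sketch must be for some estimator to preserve submodularity. For relative error $\epsilon$ and failure probability $\delta$, an unconstrained estimator needs only $O(\epsilon^{-2}\log(1/\delta))$ labels. We show that on large universes the optimal size for a submodular estimator is $(\Theta(1)/\epsilon^2)^{1/\delta}$. At 90% confidence, for example, it is $\Theta(\epsilon^{-20})$. The upper bound is a new estimator for the standard bottom-$k$ sketch. The lower bound holds for every mergeable sketch and extends to approximately submodular estimators. Our estimator uses one random number shared by all queries. Without shared randomness, the optimal size rises to $\exp(\Theta(1/(\epsilon\delta)))$.

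## 1 Introduction

Influence maximization on large networks relies on two facts. Influence is submodular, which gives greedy algorithms their guarantees. Influence is also the expected size of a union of sets, so it can be estimated from small sketches. The algorithm ConTinEst of Du et al. (2016) uses the second fact: it gives the nodes random labels and estimates the size of a neighborhood from its least labels, following Cohen (1997). One would like such an estimate to have three properties:

- **Small size:** it is computed from a few labels, however large the set is.
- **Relative accuracy:** each set is estimated within a factor $1\pm\epsilon$ with probability at least $1-\delta$.
- **Diminishing returns:** for every choice of labels, the estimate is a submodular set function.

ConTinEst has the first two properties but lacks the third, and Du et al. close their paper by asking what the random error does to submodularity. The loss might be an accident of the formula applied to the labels. *Our first goal is to find out whether a different formula can have all three properties.*

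Without the third property the problem is well understood. Counting distinct keys from a universe of size $N$ takes $O(\epsilon^{-2}\log(1/\delta)+\log N)$ bits (Błasiok, 2018), and the dependence on $\epsilon$ and $\delta$ is optimal (Jayram and Woodruff, 2013). A fixed-rate sample, as in Borgs et al. (2014), gives a submodular estimate, but the rate must be tuned to the size being estimated. Horel and Singer (2016) and Bateni et al. (2017) showed that an accurate oracle without submodularity can be insufficient for maximization. Chierichetti et al. (2026) bound the space needed to store a whole coverage function, whereas our sketches each summarize one set.

The closest work is that of Cohen et al. (2026), who study arbitrary mergeable cardinality sketches. We adopt their notions of core and rank. Their lower bounds concern adaptive queries, while ours concern a single query fixed in advance. To our knowledge, the cost of a submodular estimator has not been studied, and no lower bound beyond the unconstrained one was known. *Our second goal is to determine this cost over all sketches.*

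We make the following contributions:

- We give a monotone submodular estimator that uses the $\lceil(30/\epsilon^2)^{1/\delta}\rceil$ smallest labels of a set (Theorem 3).
- We prove that size $(\Omega(1)/\epsilon^2)^{1/\delta}$ is necessary on large universes, whether size is counted in labels or in bits (Theorem 7 and Corollary 8). The bound does not assume monotonicity, and it survives if diminishing returns hold only up to a constant factor.
- For estimators that are fixed formulas in the labels of the queried set, we show that the optimal size is $\exp(\Theta(1/(\epsilon\delta)))$. It is attained on the data structure of ConTinEst (Theorems 4 and 6).
- We show that, for monotone estimators, an exponential dependence on $1/\delta$ remains even for constant-factor estimates with a constant submodularity ratio (Theorem 5).

Section 2 formulates the problem, Section 3 presents the estimators, and Section 4 gives the lower bounds. Section 5 concludes, and the appendices contain the complete proofs.

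## 2 Influence Estimation and Distinct Counting

We first recall how least labels are used, and then isolate the counting problem behind them.

### 2.1 Least Labels in Continuous-Time Diffusion Networks

Each edge of a directed network on the nodes $\mathcal V$ carries a random transmission time. Let $\mathcal N(A,T)$ be the set of nodes within distance $T$ of the sources $A$. The influence of $A$ is $\sigma(A,T)=\mathbb E|\mathcal N(A,T)|$.

ConTinEst draws $n$ samples of the transmission times. For each sample it draws $m$ labelings of the nodes by independent exponential variables of mean one. If $r_*^u$ is the least label of $\mathcal N(A,T)$ in labeling $u$, it estimates $|\mathcal N(A,T)|$ by $(m-1)/\sum_u r_*^u$. It then averages over the samples.

This estimate is not submodular. Take $m=2$ and isolated nodes $s,x,y$ with labels $(1,1)$, $(\frac12,1)$ and $(1,\frac12)$. The gain of $x$ is $\frac16$ with respect to $\{s\}$ and $\frac13$ with respect to $\{s,y\}$.

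### 2.2 Overall Problem Formulation

Let $\mathcal U$ be a universe of $N$ keys, and let $\epsilon,\delta\in(0,1)$. Write $f(x|S)=f(S\cup\{x\})-f(S)$.

**Definition 1.** A *counter* is a random function $f:2^{\mathcal U}\to\mathbb R$ with $f(\emptyset)=0$.

1. A set $S$ is *accurate* if $|f(S)-|S||\le\epsilon|S|$. We call $f$ an *$(\epsilon,\delta)$-counter* if each fixed set is accurate with probability at least $1-\delta$.
2. For an integer $k\ge1$, $f$ has *rank at most $k$* if every $S$ has a *core*: a subset $K$ with $|K|\le k$ such that $f(X)=f(S)$ whenever $K\subseteq X\subseteq S$.
3. For $\kappa\in(0,1]$, $f$ is *$\kappa$-submodular* if $f(x|X)\ge\kappa f(x|Y)$ whenever $X\subseteq Y$, $x\notin Y$ and $f(x|Y)>0$.
4. $f$ is *local* if the keys carry independent random labels and $f(S)$ is a fixed function of $S$ and the labels of its keys.

Structural properties, such as rank, submodularity and monotonicity, must hold in every outcome. Every submodular function is $1$-submodular.

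An estimate computed from $k$ least labels, or from the $k$ smallest labels of one labeling, has rank at most $k$, because the keys holding those labels form a core. Rank is also a lower bound on bits. The next lemma is the argument of Cohen et al. (2026), stated for streams. It covers every mergeable sketch of $k$ bits.

**Lemma 2.** *Suppose that, for each fixing of its random bits, a one-pass algorithm has at most $2^k$ states and outputs $f(S)$ on every stream whose set of keys is $S$. Then $f$ has rank at most $k$.*

**Proof.** Write $X\sim Y$ if $f(X\cup Z)=f(Y\cup Z)$ for all $Z$. Sets that lead to the same state are equivalent, so there are at most $2^k$ classes. Take a minimal $K\subseteq S$ with $K\sim S$. For $K\subseteq X\subseteq S$ we have $f(X)=f(K\cup X)=f(S\cup X)=f(S)$.

Suppose two subsets $X\sim Y$ of $K$ had a key $x\in X\setminus Y$. Adding $K\setminus\{x\}$ to both would give $K\sim K\setminus\{x\}$, contrary to minimality. Hence $2^{|K|}\le2^k$. ∎

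**From counters to influence.** Following Cohen et al. (2014), take the (node, sample) pairs as keys, and let $\mathcal R(A)$ be the set of pairs reached from $A$ by time $T$. Then $|\mathcal R(A)|/n$ is the empirical influence, and $\mathcal R(A)=\bigcup_{v\in A}\mathcal R(\{v\})$. So if $f$ is a monotone submodular $(\epsilon,\delta)$-counter, then $f(\mathcal R(A))/n$ is monotone submodular in $A$. It estimates the empirical influence with the same $\epsilon$ and $\delta$.

**From influence to counters.** On a network without edges, $\sigma(A,T)=|A|$. Any estimate computed from the $nm$ least labels of ConTinEst is then a counter on $\mathcal V$ of rank at most $nm$.

For estimators that do not depend on the network, small source sets already force this conclusion. A star with short transmission times makes any nonempty $S$ the neighborhood of one source. Thus accuracy for single sources and submodularity on sets of at most three sources, required on all networks, yield a submodular $(\epsilon,\delta)$-counter.

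## 3 Submodular Estimators

### 3.1 Overall Algorithm

**Intuition.** A sample at rate $p$, capped at $k$ keys and scaled by $1/p$, is submodular. It is accurate for sizes between about $1/(\epsilon^2p)$ and $k/p$. Classical sketches keep geometrically decreasing rates and select a suitable one for each query (Flajolet and Martin, 1985; Bar-Yossef et al., 2002). This selection destroys submodularity.

We add the levels instead, and place them a factor $k$ apart, so that each level takes over when the previous one saturates. Each handover spoils an interval of length about $\ln(1/\epsilon^2)$ on the logarithmic axis of sizes. A random offset makes it unlikely that a given set falls in such an interval. Pettie and Wang (2021) use random offsets for the different purpose of smoothing a sketch.

> **Submodular bottom-$k$ estimator** ($k\ge2$)
>
> 1. Draw labels $r_x$ for $x\in\mathcal U$ and one offset $\xi$, all independent and uniform on $(0,1)$.
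> 2. Set $p_0=1$ and $p_j=k^{\xi-j}$ for $j\ge1$. Let $Z_j(S)=|\{x\in S:r_x\le p_j\}|$.
> 3. Return
> $$f(S)=\sum_j\min\left\{\frac{Z_j(S)}{p_j},\ \frac1{p_{j+1}}\right\}.\tag{1}$$

Since $p_j/p_{j+1}\le k$, the $k$ smallest labels of $S$ determine $f(S)$.

**Theorem 3.** *(a) The estimator (1) is a monotone submodular $(\epsilon,\delta)$-counter whenever $k\ge(30/\epsilon^2)^{1/\delta}$.*

*(b) Given $m=\lceil k/\epsilon\rceil$ exponential labelings instead, put $p_j=k^{\xi-j}$ and $Z_j(S)=|\{u:r_*^u(S)\le p_j/m\}|$ for all $j\in\mathbb Z$. Then (1) is a monotone submodular $(\epsilon,\delta)$-counter whenever $k\ge(120/\epsilon^2)^{1/\delta}$.*

Part (b) runs on the least-label lists of ConTinEst without change. The least label of $\mathcal R(A)$ is the minimum, over the $n$ samples, of the least labels of the neighborhoods.

### 3.2 Estimation without a Shared Offset

The offset makes (1) non-local. A local estimator results from averaging the reciprocals of the least labels. These have infinite mean, and we normalize them as in the weak law for the St. Petersburg game (Feller, 1945).

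**Theorem 4.** *If $m\ge e^{9/(\epsilon\delta)}$, then*
$$f(S)=\frac1{m\ln m}\sum_{u=1}^m\frac1{r_*^u(S)},\qquad f(\emptyset)=0,$$
*is a local monotone submodular $(\epsilon,\delta)$-counter of rank at most $m$.*

Appendix A proves both theorems.

**Remark 1.** These guarantees are for queries chosen independently of the labels. We make no claim about the accuracy of a set selected by maximizing $f$.

## 4 Lower Bounds

We begin with a simple bound that shows why $1/\delta$ appears in the exponent. We then treat local counters and finally the general case. Appendix B contains the complete proofs.

### 4.1 Constant-Factor Estimates

**Intuition.** The at most $k$ keys in a core of $\mathcal U$ are together worth about $N$. By diminishing returns, some of them are worth a great deal on their own. A smaller set that happens to contain one of these keys is overestimated. The resulting failures can be spread over only about $\ln k$ scales.

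**Theorem 5.** *Let $\alpha\ge1$, $\gamma\in(0,1]$ and $\rho=\alpha/\gamma$. Let $f$ be a monotone counter of rank at most $k$ with $\sum_{x\in S}f(\{x\})\ge\gamma f(S)$ for all $S$. If each fixed $S$ satisfies $|S|\le f(S)\le\alpha|S|$ with probability at least $1-\delta$, then*
$$k\ge\min\left\{\frac N{2\rho},\ \frac1{4e\rho}\exp\left(\frac{1-\delta}{4\rho\delta}\right)\right\}.$$

The condition involving $\gamma$ holds if the submodularity ratio of Das and Kempe (2011), taken over all sets, is at least $\gamma$. For constant $\rho$, a failure probability of $1/(8\rho\ln N)$ already forces $k=\Omega(N)$.

### 4.2 Local Counters

To capture the dependence on $\epsilon$, we use the gain of a key when it is added last. For $x\in D$, define
$$a_x(D)=\kappa f(x|D\setminus\{x\})-1,\qquad W_b(D)=\sum_{x\in D}\min\{a_x(D)^+,\epsilon b\},$$
where $z^+=\max\{z,0\}$. We call $a_x(D)$ the *excess* of $x$. Keys outside a core of $D$ have zero gain, so at most $k$ keys have positive excess.

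Let $\mathrm{err}(S)=f(S)-|S|$. Suppose $X\subseteq Y\subseteq D$ and all keys of $Y\setminus X$ have positive excess. Adding these keys one at a time and using $\kappa$-submodularity gives
$$\mathrm{err}(Y)-\mathrm{err}(X)\ge\sum_{x\in Y\setminus X}a_x(D).\tag{2}$$

**Intuition.** An accurate counter grows at unit rate on average, so a typical large set has total excess $\Omega(\kappa N)$. By (2), a key with excess above $2\epsilon s$ causes errors on sets of size about $s$. For a local counter, disjoint sets fail independently, and this allows only about $\delta N/s$ such keys. Each scale then supplies excess $O(\epsilon\delta N)$, and there are about $\ln k$ scales.

**Theorem 6.** *Let $\epsilon\le\kappa/600$ and $\delta\le1/8$. Every local $\kappa$-submodular $(\epsilon,\delta)$-counter of rank at most $k$ satisfies*
$$k\ge\min\left\{\frac{\kappa N}{600},\ \exp\left(\frac{\kappa}{600\,\epsilon\delta}\right)\right\}.$$

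### 4.3 General Case

**Intuition.** With shared randomness, a counter can place all of its excess at one scale and accept failure near that scale, as (1) does. We show that no arrangement of the excess is much cheaper. Every arrangement spoils a total length of at least $2\ln(\kappa/\epsilon)-O(1)$ within a window of length $\ln k$ on the logarithmic axis of sizes.

**Theorem 7.** *There is an absolute constant $c\in(0,1)$ with the following property. Let $\theta\in(0,1)$ and $\delta\le\frac34(1-\theta)$. Every $\kappa$-submodular $(\epsilon,\delta)$-counter of rank at most $k$ satisfies*
$$k\ge\min\left\{c\kappa N^\theta,\ \left(\frac{c\kappa^2}{\epsilon^2}\right)^{(1-\theta)/\delta}\right\}.$$

**Corollary 8.** *Let $\epsilon\le1/e$, $\delta\le1/2$ and $\ln N\ge6\ln^2(1/\epsilon)/\delta$. The least rank $k^*$ of a submodular $(\epsilon,\delta)$-counter satisfies*
$$\left(\frac c{2\epsilon^2}\right)^{1/\delta}\le k^*\le\left\lceil\left(\frac{30}{\epsilon^2}\right)^{1/\delta}\right\rceil.$$

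**Proof.** The upper bound is Theorem 3(a). For the lower bound, take $\kappa=1$ and $\theta=1/(3\ln(1/\epsilon))\le1/3$ in Theorem 7. Then $N^\theta\ge\epsilon^{-2/\delta}$ and $\epsilon^{2\theta}=e^{-2/3}>1/2$. ∎

**Analysis.** We prove Theorem 7 with $c=e^{-390}$, making no attempt to optimize this constant. We may assume $k<c\kappa N^\theta$ and $\epsilon^2<c\kappa^2$, since otherwise the bound is immediate. Put $\eta=\delta/(1-\theta)\le3/4$ and $L=\ln k$.

Give the keys of a set $D$ independent exponential lifetimes of mean one, and let $D_t$ be the set of keys alive at time $t$. The first step finds a set that has large total excess and whose subsets fail at an average rate of about $\eta$ or less.

**Claim 1.** *There are an outcome of $f$, an integer $b\ge k$ and a set $D$ with $|D|\le b$ such that $W_b(D)\ge\kappa b/250$ and*
$$\int_0^\ell\Pr\{D_t\text{ is inaccurate}\}\,dt\le\eta\ell+32\qquad\text{for all }\ell\ge0.$$

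Fix these objects, so that only the lifetimes remain random. Define
$$g(t)=\Pr\{D_t\text{ is accurate and }|D_t|\le2be^{-t}\},\qquad\beta(\ell)=\int_0^\ell(1-g(t))\,dt.$$
Chebyshev's inequality gives $\Pr\{|D_t|>2be^{-t}\}\le e^t/b$. Since $k\le b$, it follows that
$$\beta(\ell)\le\eta\ell+33\qquad\text{for }0\le\ell\le L.\tag{3}$$

Next, let
$$H_t=\{x\in D:a_x(D)>4\epsilon be^{-t}\},\qquad\lambda(t)=e^{-t}|H_t|\le ke^{-t}.$$
Thus $\lambda(t)$ is the expected number of surviving keys whose excess is large enough to cause an error at time $t$. Substituting $v=4\epsilon be^{-t}$ in $W_b(D)=\int_0^{\epsilon b}|\{x:a_x(D)>v\}|\,dv$ gives
$$\int_{\ln4}^\infty\lambda(t)\,dt=\frac{W_b(D)}{4\epsilon b}\ge\frac\kappa{1000\,\epsilon}.\tag{4}$$

The second step shows that a large value of $\lambda(t)$ causes failure at all times within about $\ln\lambda(t)$ of $t$. It adapts the antichain method that Erdős (1945) used for the Littlewood–Offord problem.

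**Claim 2.** *For $s,t\ge\ln2$ with $\lambda(t)>0$,*
$$1-g(t)\ge\frac{\min\{1,\lambda(t)\}}5\qquad\text{and}\qquad g(s)\le\frac{2e^{|s-t|/2}}{\sqrt{\lambda(t)}}.$$

The failures occur both before and after $t$, so each side separately limits $\lambda(t)$. This is the source of the exponent 2.

**Claim 3.** *For $\ln4\le t\le L$,*
$$\lambda(t)\le5e^{168}\,(1-g(t))\,e^{\min\{\beta(t),\,\beta(L)-\beta(t)\}}.$$

Finally, we integrate Claim 3 using the substitution $y=\beta(t)$, $dy=(1-g(t))\,dt$. Together with (3), (4) and $\int_L^\infty\lambda\le1$, this gives
$$\frac\kappa{1000\,\epsilon}\le1+5e^{168}\int_0^{\beta(L)}e^{\min\{y,\,\beta(L)-y\}}dy\le11e^{168}e^{\beta(L)/2}\le11e^{185}k^{\eta/2}.$$
Hence $k^\eta\ge c\kappa^2/\epsilon^2$, which proves Theorem 7.

## 5 Conclusion

Least-label sketches admit submodular estimators that use a number of labels independent of the network size. The optimal number is $(\Theta(1)/\epsilon^2)^{1/\delta}$ in general and $\exp(\Theta(1/(\epsilon\delta)))$ without shared randomness. The loss of submodularity in ConTinEst is therefore unavoidable at its sketch size.

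Two questions remain open. We do not know whether the extra factor $1/\epsilon$ in Theorem 3(b) is necessary for that data structure. Also, our lower bounds concern estimates computed from a merged sketch. They do not cover estimators that inspect the sketches of all sources separately, such as the oracle of Cohen et al. (2014).

## References

- Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar, and L. Trevisan. Counting distinct elements in a data stream. *RANDOM*, 2002.
- M. Bateni, H. Esfandiari, and V. Mirrokni. Almost optimal streaming algorithms for coverage problems. *SPAA*, 2017.
- J. Błasiok. Optimal streaming and tracking distinct elements with high probability. *SODA*, 2018.
- C. Borgs, M. Brautbar, J. Chayes, and B. Lucier. Maximizing social influence in nearly optimal time. *SODA*, 2014.
- F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, E. Tani, and A. Tomkins. Sketching intersection profiles: A simple proof and three applications. arXiv:2606.13182, 2026.
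- E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *J. Comput. Syst. Sci.*, 55, 1997.
- E. Cohen, D. Delling, T. Pajor, and R. F. Werneck. Sketch-based influence maximization and computation: Scaling up with guarantees. *CIKM*, 2014.
- E. Cohen, J. Nelson, T. Sarlós, M. Singhal, and U. Stemmer. One attack to rule them all: Tight quadratic bounds for adaptive queries on cardinality sketches. *SODA*, 2026. Revised version, arXiv:2411.06370.
- A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML*, 2011.
- N. Du, Y. Liang, M.-F. Balcan, M. Gomez-Rodriguez, H. Zha, and L. Song. Scalable influence maximization for multiple products in continuous-time diffusion networks. arXiv:1612.02712, 2016.
- P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 51, 1945.
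- W. Feller. Note on the law of large numbers and "fair" games. *Ann. Math. Statist.*, 16, 1945.
- P. Flajolet and G. N. Martin. Probabilistic counting algorithms for data base applications. *J. Comput. Syst. Sci.*, 31, 1985.
- T. Horel and Y. Singer. Maximization of approximately submodular functions. *NIPS*, 2016.
- T. S. Jayram and D. P. Woodruff. Optimal bounds for Johnson–Lindenstrauss transforms and streaming problems with subconstant error. *ACM Trans. Algorithms*, 9, 2013.
- D. Lubell. A short proof of Sperner's lemma. *J. Combin. Theory*, 1, 1966.
- S. Pettie and D. Wang. Information theoretic limits of cardinality estimation: Fisher meets Shannon. *STOC*, 2021.

## Appendix A. Complete Proofs for Section 3

**Proof of Theorem 3.** In both parts, each $Z_j$ is a coverage function. Positive scaling, capping at a constant and summing all preserve monotone submodularity. The sum is finite, because $Z_j$ vanishes for large $j$ and, in part (b), the caps decay geometrically as $j\to-\infty$.

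(a) Fix a nonempty set $S$ and the offset $\xi$. Put $\mu_j=|S|p_j$, and let $J$ be the last index with $\mu_J\ge1$. Except with probability at most $\mu_{J+1}$, we have $Z_{J+1}=0$, and then all terms after $J$ vanish.

Suppose this happens. The cap $1/p_{J+1}$ exceeds $|S|$, so if $J=0$ then $f(S)=|S|$. If $J\ge1$, the cap can only move term $J$ toward $|S|$, and the earlier terms sum to at most $\sum_{j=1}^J1/p_j\le2/p_J$. Hence
$$\frac{|f(S)-|S||}{|S|}\le\frac{|Z_J-\mu_J|+2}{\mu_J}.\tag{5}$$
The variable $Z_J$ is binomial with mean $\mu_J$. For $\mu_J\ge4$,
$$\mathbb E(|Z_J-\mu_J|+2)^2\le(\sqrt{\mu_J}+2)^2\le4\mu_J.$$
So the right side of (5) exceeds $\epsilon$ with probability at most $\min\{1,4/(\epsilon^2\mu_J)\}$. This bound is trivially true for $\mu_J<4$.

Define $\psi(\mu)=\mu$ for $\mu<1$, and $\psi(\mu)=\min\{1,4/(\epsilon^2\mu)\}$ for $\mu\ge1$. Given $\xi$, the failure probability is at most $\sum_{j\in\mathbb Z}\psi(|S|k^{\xi-j})$. The average of this sum over $\xi$ is
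$$\frac1{\ln k}\int_0^\infty\psi(\mu)\frac{d\mu}\mu=\frac{2+\ln(4/\epsilon^2)}{\ln k}\le\frac{\ln(30/\epsilon^2)}{\ln k}\le\delta.$$

(b) Define $\mu_j$ and $J$ in the same way. Now $Z_j$ is binomial with mean $m(1-e^{-\mu_j/m})\le\mu_j$. As before, (5) holds except with probability at most $\mu_{J+1}$, this time for every value of $J$. Since $\mu_J<k\le\epsilon m$, the mean of $Z_J$ is within $\mu_J^2/(2m)\le\epsilon\mu_J/2$ of $\mu_J$. It therefore suffices that $|Z_J-\mathbb EZ_J|+2\le\epsilon\mu_J/2$. The calculation above applies with $\epsilon/2$ in place of $\epsilon$. ∎

**Proof of Theorem 4.** Each function $1/r_*^u(S)=\max_{x\in S}1/r_x^u$ is monotone submodular. For a fixed nonempty $S$, the variables $X_u=1/(|S|r_*^u)$ are independent, and
$$\frac1{1+y}\le\Pr\{X_u>y\}=1-e^{-1/y}\le\min\{1,1/y\}.$$
Put $z=\epsilon\ln m\ge9$. The set $S$ is accurate exactly when $|\sum_uX_u-m\ln m|\le mz$.

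Let $Y_u=\min\{X_u,mz\}$. Except with probability at most $1/z$, we have $Y_u=X_u$ for all $u$. Integrating the tail bounds gives
$$\ln(mz)\le\mathbb EY_u\le1+\ln(mz),\qquad\mathbb EY_u^2\le2mz.$$
The mean of $\sum_uY_u$ is thus within $m(1+\ln z)\le mz/2$ of $m\ln m$. By Chebyshev's inequality, the sum deviates from its mean by more than $mz/2$ with probability at most $8/z$. The total failure probability is at most $9/z\le\delta$. ∎

## Appendix B. Complete Proofs for Section 4

We will use the following elementary bound. A uniform $i$-subset of a $d$-set misses $h$ given keys with probability at most $(1-i/d)^h\le e^{-ih/d}$.

### B.1 Constant-Factor Estimates

**Proof of Theorem 5.** Assume $k<N/(2\rho)$, and put $i_0=\lfloor N/(2\rho k)\rfloor\ge N/(4\rho k)$. Let $q_i$ be the fraction of $i$-subsets $S$ that violate $|S|\le f(S)\le\alpha|S|$. Then $\mathbb Eq_i\le\delta$.

Consider an outcome with $N\le f(\mathcal U)\le\alpha N$, and let $K$ be a core of $\mathcal U$. The numbers $y_x=f(\{x\})/\alpha$ lie in $[0,N]$ and satisfy $\sum_{x\in K}y_x\ge N/\rho$. With $h_i=|\{x\in K:y_x>i\}|$, we obtain
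$$\sum_{i=i_0}^Nh_i\ge\frac N\rho-ki_0\ge\frac N{2\rho}.$$
By monotonicity, an $i$-set that contains a key with $y_x>i$ has value above $\alpha i$. Hence $q_i\ge1-e^{-ih_i/N}$. We claim that $\sum_{i=i_0}^Nq_i/i\ge1/(4\rho)$.

**Case 1.** Suppose $ih_i\le N$ for all $i\ge i_0$. Then $q_i/i\ge(1-1/e)h_i/N$, and the claim follows by summing.

**Case 2.** Suppose $jh_j>N$ for some $j$. Then $N>j>N/k\ge2i_0$, and $q_i\ge1-e^{-1/2}$ for $j/2\le i\le j$. These terms contribute at least $(1-e^{-1/2})\ln2>1/4$.

The outcomes considered have probability at least $1-\delta$. Taking expectations,
$$\frac{1-\delta}{4\rho}\le\delta\sum_{i=i_0}^N\frac1i\le\delta\ln(4e\rho k).\qquad∎$$

### B.2 Local Counters

The following lemma turns accuracy into excess. It is also used in Appendix B.3.

Fix an outcome of $f$ and a set $B$ of size $b\ge1$. Delete its keys in uniformly random order, obtaining $B=B_b\supset B_{b-1}\supset\cdots\supset B_0$. Put $I=\{i:b/2<i\le b\}$, and note that $\frac12\le\sum_{i\in I}1/i\le1$. Let $G$ be the number of $i\in I$ for which $B_i$ is accurate, and define
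$$\tau=1+\epsilon b,\qquad\Delta_i=\min\{(f(B_i)-f(B_{i-1}))^+,\tau\}.$$

**Lemma 9.** *If $f$ has rank at most $k$, then*
$$\sum_{i\in I}\Delta_i\ge\frac G4-\tau\qquad\text{and}\qquad\kappa\,\mathbb E[\Delta_i\mid B_i]\le\frac{k+W_b(B_i)}i.$$

**Proof.** Some residue class modulo $\lceil3\tau\rceil\le4\tau$ contains at least $G/(4\tau)$ of the accurate indices in $I$. Between two consecutive such indices, $f$ rises by at least $3\tau-2\epsilon b\ge\tau$. The corresponding $\Delta_i$ therefore sum to at least $\tau$, whether or not one of them is capped. This proves the first inequality.

For the second, the key $x$ deleted from $B_i$ is uniform in $B_i$. Its gain $w=f(x|B_i\setminus\{x\})$ is nonzero for at most $k$ choices of $x$. For each of these, $\kappa\min\{w^+,\tau\}\le1+\min\{a_x(B_i)^+,\epsilon b\}$. ∎

**Proof of Theorem 6.** Assume $k<\kappa N/600$. Apply Lemma 9 with $B=\mathcal U$, and average over $f$ as well. Since $\mathbb EG\ge7N/16$ and $\tau\le N/300$,
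$$\sum_{i\in I}\frac{k+\mathbb EW_N(B_i)}i\ge\kappa N\left(\frac7{64}-\frac1{300}\right).$$
The deletion order is independent of $f$. Hence some fixed set $D$, of size $d>N/2$, has $\mathbb EW_N(D)\ge\kappa N/10$.

For integers $s\ge0$, let $h_s=|\{x\in D:a_x(D)>2\epsilon s\}|$. This sequence is nonincreasing and bounded by $k$. Since $W_N(D)\le2\epsilon\sum_{0\le s<N/2}h_s$, we have
$$\sum_{0\le s<N/2}\mathbb Eh_s\ge\frac{\kappa N}{20\,\epsilon}.\tag{6}$$

We now bound each term. Fix $1\le s\le d$, and call an $s$-subset of $D$ *marked* if at least half of its own subsets are inaccurate. By Markov's inequality, a fixed set is marked with probability at most $2\delta$. By locality, disjoint sets are marked independently. Moreover, an $s$-set that contains a key $x$ with $a_x(D)>2\epsilon s$ is marked: by (2), two of its subsets that differ only in $x$ cannot both be accurate.

Choose $\nu=\lfloor d/s\rfloor$ disjoint $s$-subsets of $D$ uniformly at random, and let $Z$ be the number of marked ones. Conditioning on the subsets gives
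$$\mathbb EZ\le2\delta\nu,\qquad\mathbb E2^Z\le(1+2\delta)^\nu\le(5/4)^\nu.$$
Conditioning on $f$ instead, and writing $\Lambda=sh_s/d$, gives
$$\mathbb E[Z\mid f]\ge\nu(1-e^{-\Lambda})\ge0.63\,\nu\min\{1,\Lambda\}.$$
It follows that $\mathbb E\min\{1,\Lambda\}\le4\delta$. By Jensen's inequality, it also follows that $\Pr\{\Lambda\ge1\}\le(5/4)^\nu2^{-0.63\nu}\le e^{-\nu/5}$. Therefore
$$\mathbb Eh_s\le\frac{4\delta d}s+ke^{-\lfloor d/s\rfloor/5}.$$

Let $R=\lfloor5\ln k\rfloor+1\le d$ and $s_1=\lfloor d/R\rfloor\ge d/(2R)$. For $s\le s_1$, the last term above is at most 1. For $s>s_1$, we use $h_s\le h_{s_1}$. In both cases,
$$\mathbb Eh_s\le\frac{4\delta N}s+8\delta R+1.$$
Apply this for $s>N/k$, and use $h_s\le k$ for $s\le N/k$. The sum in (6) is then at most
$$2N+4\delta N(1+\ln k)+\frac N2(8\delta R+1)\le N(4+24\delta\ln k).$$
Since $4\le\kappa/(150\epsilon)$, inequality (6) gives $\delta\ln k\ge\kappa/(600\epsilon)$. ∎

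### B.3 General Case

**Proof of Claim 1.** We choose the set by minimizing a potential, in the spirit of Riesz's rising sun lemma. For a fixed outcome of $f$, let $q_i(X)$ be the fraction of $i$-subsets of $X$ that are inaccurate, and define
$$\Phi(X)=\sum_{i=1}^{|X|}\frac{q_i(X)-\eta}i.$$
If $X'$ is a uniform $j$-subset of $X$, then $\mathbb Eq_i(X')=q_i(X)$ for $i\le j$. Hence
$$\Phi(X)-\mathbb E\Phi(X')=\sum_{j<i\le|X|}\frac{q_i(X)-\eta}i.\tag{7}$$

*Step 1: a large minimizer.* Averaged over $f$, each $q_i(\mathcal U)$ is at most $\delta=(1-\theta)\eta$. We can therefore fix an outcome with $\Phi(\mathcal U)\le-\theta\eta\sum_{i\le N}1/i$. Let $B$ minimize $\Phi$ over all subsets of $\mathcal U$, and let $b=|B|$. Then $B$ is nonempty and
$$-\eta(1+\ln b)\le\Phi(B)\le-\theta\eta\ln N,$$
so $b\ge N^\theta/e$. Our assumptions on $k$ and $\epsilon$ now give $k\le\kappa b/1000$ and $\tau=1+\epsilon b\le b/500$.

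*Step 2: a near-minimizer with large excess.* Consider the deletion chain of Lemma 9, started from $B$. By minimality, (7) is nonpositive for $X=B$ and $j=\lfloor b/2\rfloor$. Therefore
$$\mathbb EG\ge\frac b2\sum_{i\in I}\frac{1-q_i(B)}i\ge\frac b2(1-\eta)\sum_{i\in I}\frac1i\ge\frac b{16}.$$

Let $Y_i=\Phi(B_i)-\Phi(B)\ge0$. By (7), $\mathbb E[Y_{i-1}\mid B_i]\le Y_i+1/i$. So, as $i$ decreases through $I$, the sequence $Y_i+\sum_{l\in I,\,l\le i}1/l$ is a nonnegative supermartingale with initial value at most 1. Let $\mathcal E$ be the event that $Y_i\le32$ for all $i\in I$. The maximal inequality gives $\Pr(\mathcal E)\ge31/32$. Since $G\le b$, we get $\mathbb E[G\mathbf 1_{\mathcal E}]\ge b/32$.

By Lemma 9,
$$\sum_{i\in I}\frac{\mathbb E\big[\mathbf 1\{Y_i\le32\}\,(k+W_b(B_i))\big]}i\ge\kappa\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{i\in I}\Delta_i\Big]\ge\kappa\left(\frac b{128}-\tau\right).$$
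As $\sum_{i\in I}1/i\le1$, some $D\subseteq B$ satisfies both
$$\Phi(D)\le\Phi(B)+32\qquad\text{and}\qquad W_b(D)\ge\kappa\left(\frac b{128}-\tau\right)-k\ge\frac{\kappa b}{250}.$$

*Step 3: the failure rate below $D$.* Put $\phi(X)=\mathbf 1\{X\text{ is inaccurate}\}-\eta\,\mathbf 1\{X\ne\emptyset\}$. The process $D_t$ spends expected time $1/i$ at size $i$. It does so at a uniform $i$-subset of $D$, which is independent of the time spent there. Thus $\Phi(D)=\int_0^\infty\mathbb E\phi(D_t)\,dt$, and the same identity holds for every starting set. By the Markov property and the minimality of $B$,
$$\int_0^\ell\Pr\{D_t\text{ is inaccurate}\}\,dt-\eta\ell\le\int_0^\ell\mathbb E\phi(D_t)\,dt=\Phi(D)-\mathbb E\Phi(D_\ell)\le32.\qquad∎$$

**Proof of Claim 2.** Put $h=|H_t|$, $p=e^{-s}\le1/2$ and $\mu=hp=\lambda(t)e^{t-s}$. Condition on $D_s\setminus H_t=Q$. Let $\mathcal F$ be the family of sets $X\subseteq H_t$ for which $Q\cup X$ is accurate and has size at most $2be^{-s}$.

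If $X\subsetneq Y$ both belong to $\mathcal F$, then (2) gives
$$4\epsilon be^{-t}\,|Y\setminus X|<\mathrm{err}(Q\cup Y)-\mathrm{err}(Q\cup X)\le4\epsilon be^{-s}.$$
So $|Y\setminus X|<e^{t-s}$. Splitting $\mathcal F$ by size modulo $\lceil e^{t-s}\rceil$ therefore partitions it into at most $\lceil e^{t-s}\rceil$ antichains.

The LYM inequality (Lubell, 1966) states that an antichain $\mathcal A$ of subsets of an $h$-set satisfies $\sum_{X\in\mathcal A}\binom h{|X|}^{-1}\le1$. Hence $D_s\cap H_t$ lies in a given antichain with probability at most $M=\max_i\Pr\{\mathrm{Bin}(h,p)=i\}$. We conclude that $g(s)\le\lceil e^{t-s}\rceil M$.

To bound $M$, use Fourier inversion together with $p\le1/2$ and $\sin(\varphi/2)\ge\varphi/\pi$ on $[0,\pi]$:
$$M\le\frac1\pi\int_0^\pi\left(1-4p(1-p)\sin^2\frac\varphi2\right)^{h/2}d\varphi\le\int_0^1e^{-\mu y^2}dy.$$
The last integral is at most $\mu^{-1/2}$. It is also at most $1-\min\{1,\mu\}/5$, because $1-e^{-\mu y^2}\ge(1-1/e)\min\{1,\mu\}\,y^2$ for $y\in[0,1]$.

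The second of these bounds, at $s=t$, gives the first assertion. The first bound gives the second assertion, since $\lceil e^{t-s}\rceil\le2\max\{1,e^{t-s}\}$. ∎

**Proof of Claim 3.** If $\lambda(t)\le1$, the claim follows from the first part of Claim 2. Otherwise put $d=\ln\lambda(t)>0$, and note that $t+d=\ln|H_t|\le L$. The second part of Claim 2 gives
$$\int_t^{t+d}g(s)\,ds\le4,\qquad\int_{\max\{0,t-d\}}^tg(s)\,ds\le4+\ln2\le5,$$
where we use $g(s)\le1$ for $s<\ln2$. The first of these inequalities implies $d\le\beta(L)-\beta(t)+4$.

If $d\le t$, the second inequality implies $d\le\beta(t)+5$. If $d>t$, the two inequalities and (3) give
$$t+d-9\le\beta(t+d)\le\tfrac34(t+d)+33,$$
so $d\le168$.

In either case, $d\le168+\min\{\beta(t),\beta(L)-\beta(t)\}$. Since $1-g(t)\ge1/5$ by Claim 2, the claim follows. ∎
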